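\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\textsc{Feedback Loops and Anti-Folk Theorems in Large Repeated Games with Private Monitoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard route to an anti-folk theorem is to show that a deviation is hard to detect, even from everybody's signals combined. We prove an anti-folk theorem that allows deviations to be detected. For any finite stage game and any monitoring structure whose likelihood ratios have finite moments, we bound the average player's stage-game regret, in every period of every Nash equilibrium. The bound is stated in terms of those moments and of the game's \emph{echoes}, which are signed sums over the chains along which a deviation can return to the deviator. Its first term is the differential privacy bound of Pai, Roth and Ullman (2014).

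For networks of bounded operator norm with Gaussian monitoring, we obtain an exact criterion. At a fixed discount factor, average regret vanishes in all smooth games on the network if and only if its signed feedback loops of every fixed length vanish. Dense random networks with independent interactions of size $1/\sqrt n$ meet the criterion. On them, average regret vanishes even if the noise shrinks slowly to zero, when the combined signals can detect a given deviation with probability tending to one. In an explicit game of this kind, any fixed positive correlation between opposite interactions restores full cooperation.
\end{abstract}

\section{Introduction}

Repetition supports behavior that would not survive a single interaction, because someone who cheats today can be made to pay later. The folk theorems say that this works very generally for patient players, even when they see only noisy signals of each other's actions (Fudenberg, Levine and Maskin, 1994; Sugaya, 2022). The patience required depends on the game, however. An \emph{anti-folk theorem} fixes the discount factor $\delta$, lets the number of players $n$ grow, and gives conditions under which equilibrium play becomes nearly myopic.

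Pai, Roth and Ullman (2014) found a simple condition of this kind. If the vector of all signals is $(\epsilon,\gamma)$-differentially private as a function of the actions, then play in each period is a $\frac{\delta}{1-\delta}(\epsilon+\gamma)$-approximate correlated equilibrium of the stage game. In their example of private monitoring, each player sees a noisy estimate of what each of his actions would have earned. The condition holds there when one player's effect on another's payoff is well below $1/\sqrt n$. They ask whether a condition more general than differential privacy yields the same conclusion.

In this paper we give such a condition. Under private monitoring nobody sees the vector of all signals. Evidence of a deviation may be overwhelming in total and yet be spread over $n$ players, each of whom can react only to his own small share of it. What deters the deviator is the part of these reactions, and of the reactions to them, that comes back to him. We call this the \emph{echo} of the deviation. We have three sets of results.

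First, we bound the average player's regret in terms of the echoes and of the moments of the signals' likelihood ratios (Theorem \ref{thm:echo}). The stage game is arbitrary, and strategies may be mixed and may use the whole private history. The likelihood ratios need not be close to one. For example, at a fixed discount factor, $(\epsilon,0)$-differential privacy with \emph{any} fixed $\epsilon$ suffices when the echoes vanish. The first term of the bound is the bound of Pai, Roth and Ullman.

Second, we determine exactly which networks have an anti-folk theorem, among those of bounded operator norm (Theorems \ref{thm:network} and \ref{thm:iff}). Here payoffs and signals depend smoothly on aggregates weighted by a matrix $J$, and the noise is Gaussian. Fix the discount factor and the noise level. Average regret vanishes in all such games if and only if, for every $k$,
\[
\frac1n\,\bigl|\tr(D_1JD_2J\cdots D_kJ)\bigr|\longrightarrow0
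\]
uniformly over diagonal matrices $D_r$ with entries in $[-1,1]$.

Third, we study dense random networks with interactions of size $1/\sqrt n$, the scale at which the privacy argument stops. If $J_{ij}$ and $J_{ji}$ are uncorrelated and have means of order $1/n$, the anti-folk theorem holds for every smooth game on the network, provided that the noise level is much larger than $1/\sqrt{\log n}$ (Theorem \ref{thm:random}). This covers games in which the combined signals detect a given deviation with probability tending to one. We then exhibit a public goods game in which almost nobody contributes when these interactions are uncorrelated. When they have any fixed positive correlation, everybody contributes in every period of an exact sequential equilibrium, at the same discount factor and noise level (Theorem \ref{thm:example}). A free rider is equally visible in the two cases.

The difficulty is that echoes in a dense network are small only because of cancellation. There are about $n^{k-1}$ loops of length $k$ through each player, and each has weight $\pm n^{-k/2}$. Players who know the network can try to align these signs, using strategies that need not be linear or even continuous. Our main tool is an exact expansion of the effect of a deviation that keeps the signs. Our conclusions concern the average player, and they are designed for fixed $\delta$: the bounds deteriorate quickly as $\delta\to1$.

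\subsection{Related Work}

Anti-folk theorems for large games go back to Green (1980) and Sabourian (1990); see also Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2001). After Pai, Roth and Ullman (2014), Awaya and Krishna (2016, 2019) bounded payoffs under private monitoring by the effect of a deviation on the opponents' signals, measured in total variation. The strongest general bounds we know are those of Sugaya and Wolitzky (2023, 2026), who compare the discount rate with a $\chi^2$-divergence and with per-capita channel capacity. Their dependence on $\delta$ is much better than ours. At fixed $\delta$, however, these bounds force myopic play only when the combined signals say little about a typical player. They therefore cannot separate the two cases of Theorem \ref{thm:example}.

That enforcement travels along cycles is a familiar idea in the study of networks; see Mihm, Toth and Lang (2009), Lippert and Spagnolo (2011), Wolitzky (2013) and, in a static setting, Elliott and Golub (2019). Our setting differs in that every two players may be linked in both directions, while the loops cancel. For stochastic differential games, Cirant, Jackson and Redaelli (2025) show that closed-loop and open-loop equilibria are close under monotonicity and weak interaction. In their network examples, the rows of the interaction matrix must be small in Euclidean norm.

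The echo is analogous to the Onsager reaction term of spin glass theory (Thouless, Anderson and Palmer, 1977), which disappears when opposite couplings are uncorrelated (Crisanti and Sompolinsky, 1987). Marsili, Challet and Zecchina (2000) relate that term to a player's market impact, and Garnier-Brun, Benzaquen and Bouchaud (2024) study learning on random networks with adjustable reciprocity. That literature analyzes specified dynamics, whereas we must treat all strategies at once. Finally, the equilibrium in Theorem \ref{thm:example} lets private signals carry out the randomization in a mixed equilibrium. This device is due to Kandori (1991); see also Bhaskar and van Damme (2002).

\section{Preliminaries}

\paragraph{Stage Game}
In each period $t=0,1,2,\ldots$, each of $n$ players chooses an action from a finite set $A$. A common action set loses nothing, since actions can be duplicated. Player $i$ has payoff $u_i:A^n\to[0,1]$ and discount factor $\delta\in(0,1)$. For any function $f$ of the action profile, write
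\[
\Delta_{i,b}f(\ba)=f(b,a_{-i})-f(\ba).
\]
For $w\in\R^n$ we use the normalized norms $\|w\|_p=(\frac1n\sum_i|w_i|^p)^{1/p}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the usual Frobenius norm. A \emph{diagonal contraction} is a diagonal matrix with entries in $[-1,1]$.

\paragraph{Monitoring}
After $\ba$ is played, signals $s_0,s_1,\ldots,s_n$ are drawn independently from laws $P_j(\cdot\mid\ba)$ on standard Borel spaces $S_j$. Player $i$ sees his own signal $s_i$ and some function of the \emph{common component} $s_0$. The function may differ across players, so any correlated monitoring structure can be written this way by placing all signals in $s_0$. We assume that the joint laws $P_\ba$ are mutually absolutely continuous.

\begin{definition}
The \emph{common sensitivity} $e_0$ is the largest total variation distance between $P_0(\cdot\mid\ba)$ and $P_0(\cdot\mid b,a_{-i})$, over all $\ba$, $i$ and $b$. For $p\in[1,\infty]$, the \emph{exposure} is
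\[
\lambda_p=|A|^{1/p}\max_{\ba,i,b}\left\|\frac{dP_{(b,a_{-i})}}{dP_\ba}\right\|_{L^p(P_\ba)}.
\]
\end{definition}

\begin{remark}\label{rem:dp}
A signal is $(\epsilon,\gamma)$-differentially private if a unilateral deviation turns any event probability $\pi$ into one between $e^{-\epsilon}\pi-\gamma$ and $e^\epsilon\pi+\gamma$ (see Dwork, McSherry, Nissim and Smith, 2006). If $s_0$ has this property, then $e_0\le\epsilon+\gamma$. If the whole signal vector is $(\epsilon,0)$-differentially private, then $\lambda_\infty\le e^\epsilon$.
\end{remark}

\paragraph{Histories and Strategies}
At the start of period $t$, player $i$ also sees an exogenous random variable $\omega_i^t$. These variables may have any joint law. They are unaffected by play and independent of the noise in the signals, and they represent private mixing as well as any correlation device. The history $h_i^t$ lists the exogenous variables and signals that $i$ has seen, and a strategy is a measurable map from histories to actions. For Nash equilibrium there is no need to list a player's own past actions, since his strategy determines them.

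\paragraph{Solution Concepts}
Our upper bounds hold for all Nash equilibria of the repeated game. The equilibria we construct are \emph{sequential}: each player's continuation is optimal after every private history, including those in which he has deviated. We measure the distance from myopic play as follows.

\begin{definition}
The \emph{average regret} of a strategy profile in period $t$ is
\[
\eta^t=\frac1n\sum_{i=1}^n\E\Bigl[\max_{b\in A}\E\bigl[\Delta_{i,b}u_i(\ba^t)\mid h_i^t\bigr]\Bigr].
\]
\end{definition}

If $\eta^t=0$, then period-$t$ play is a correlated equilibrium of the stage game. In general, by Markov's inequality, a randomly chosen player plays a $\sqrt{\eta^t}$-best reply in the stage game with probability at least $1-\sqrt{\eta^t}$.

\section{Weak Echoes Yield Anti-Folk Theorems}

\subsection{General Games}

A deviation by $i$ shifts the law of $j$'s signal. Player $j$ may later act differently, which shifts the signal of a third player, and so on. The chain matters to $i$ if it eventually reaches his payoff or the common component. We now define the total weight of such chains.

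A \emph{reaction} $\phi$ consists of bounded measurable functions $\phi_j:S_j\times A\to\R$ for $j=1,\ldots,n$. One should think of $\phi_j(y,c)$ as the weight on $j$ switching to action $c$ after signal $y$. Put $|\phi_j|=\sup_y\sum_c|\phi_j(y,c)|$, and let $\|\phi\|_p$ be the norm of the vector $(|\phi_j|)_j$. An \emph{outcome} $g=(g_1,\ldots,g_n)$ is either the payoff profile $u$, or a profile of functions $g_i(\ba)=\int V_i\,dP_0(\cdot\mid\ba)$ with measurable $V_i:S_0\to[0,1]$. Define matrices by
\[
M(\ba,\phi)_{(i,b),(j,c)}=\int\phi_j(y,c)\,\Delta_{i,b}P_j(dy\mid\ba),
\qquad
N(\ba,g)_{(j,c),i}=\Delta_{j,c}g_i(\ba).
\]

\begin{definition}\label{def:echo}
For $k\ge1$, the \emph{$k$-step echo} is
\[
e_{k,p}=\sup\ \frac1n\Bigl|\sum_{i=1}^nw_i\bigl[M(\ba^0,\phi^1)\cdots M(\ba^{k-1},\phi^k)\,N(\ba^k,g)\bigr]_{(i,b_i),i}\Bigr|.
\]
The supremum is over profiles $\ba^0,\ldots,\ba^k$, actions $b_i$, outcomes $g$, and vectors $w$ and reactions $\phi^r$ with $\|w\|_p\le1$ and $\|\phi^r\|_p\le1$.
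\end{definition}

The echoes depend only on the stage game and its signals. It is important that the same reactions must serve for every $i$, since this is what permits cancellation.

\begin{theorem}\label{thm:echo}
Fix an integer $T\ge1$ and $p\in[T+1,\infty]$ with $\lambda_p<\infty$. In every Nash equilibrium of the repeated game and every period $t$,
\[
\eta^t\le\sum_{\tau=1}^T\delta^\tau\Bigl(e_0+\lambda_p^\tau\sum_{k=1}^\tau\binom\tau k e_{k,p}\Bigr)+\frac{\delta^{T+1}}{1-\delta}.
\]
\end{theorem}

If all signals are placed in $s_0$, then $e_{k,p}=0$ for $k\ge1$. When the exposures are finite for all $p<\infty$, letting $T\to\infty$ and using Remark \ref{rem:dp} gives $\eta^t\le\frac\delta{1-\delta}(\epsilon+\gamma)$. This is the bound of Pai, Roth and Ullman, averaged over players.

The proof uses an interpolation identity of the Margulis--Russo type. It splits a change in all of the signals into changes in one signal at a time, with a weight that is the same for every signal.

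\begin{lemma}\label{lem:interp}
Let $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$ be finite products of probability measures with $Q_j\ll P_j$. Put $L=dQ/dP$ and
\[
\bar L(s)=\int_0^1\prod_j\Bigl(1-z+z\frac{dQ_j}{dP_j}(s_j)\Bigr)dz.
\]
Then $\bar L\ge0$, $\E_P\bar L=1$, and $\|\bar L\|_{L^p(P)}\le\|L\|_{L^p(P)}$. For every bounded measurable $V$,
\[
\E_QV-\E_PV=\sum_j\E_P\Bigl[\bar L(s)\int V(y,s_{-j})\,(Q_j-P_j)(dy)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $P^z=\bigotimes_j((1-z)P_j+zQ_j)$, so that $\bar L=\int_0^1(dP^z/dP)\,dz$. By the product rule,
\[
\frac d{dz}\E_{P^z}V=\sum_j\E_{P^z}\Bigl[\int V(y,s_{-j})\,(Q_j-P_j)(dy)\Bigr].
\]
We may take the $j$th expectation under all of $P^z$ because its integrand does not depend on $s_j$. Integrating over $z$ gives the identity. Each $dQ_j/dP_j$ has $L^p$ norm at least $1$, so mixing it with the constant $1$ does not increase its norm. Norms of independent factors multiply, and Minkowski's inequality finishes the proof.
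\end{proof}

The key step below is that changing one player's signal has the same effect as a deviation by that player, namely the deviation in which he pretends to have seen something else. Lemma \ref{lem:interp} can therefore be applied again and again.

\begin{proof}[Proof of Theorem \ref{thm:echo}]
\emph{Step 1: The deviation.} Let $b_i=b_i(h_i^t)$ attain the maximum in the definition of $\eta^t$. Suppose $i$ plays $b_i$ in period $t$, and afterwards applies his equilibrium strategy to the signals he receives. Condition on all exogenous variables and on all signals before period $t$, and relabel period $t$ as $0$. Now $\ba^0$ and the $b_i$ are constants, and the equilibrium profile $\ba^v$ is a function of $s^0,\ldots,s^{v-1}$. Write $\E_v$ for the equilibrium expectation given these signals.

Let $I_i^\tau\in[-1,1]$ be the change that the deviation causes in $i$'s expected payoff in period $\tau$. No player's deviation is profitable, so $\eta^t$ is at most the expectation of $\sum_{\tau\ge1}\delta^\tau|\frac1n\sum_iI_i^\tau|$ over the variables we conditioned on. It suffices to prove, for $\tau\le T$, that
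\begin{equation}\label{eq:goal}
\Bigl|\frac1n\sum_iI_i^\tau\Bigr|\le e_0+\lambda_p^\tau\sum_{k=1}^\tau\binom\tau ke_{k,p}.
\end{equation}

\emph{Step 2: A recursion.} Fix $i$ and $\tau$. A \emph{plan} for player $j$ from period $q\le\tau$ is a sequence of actions $\beta=(\beta^q,\ldots,\beta^\tau)$, where $\beta^v$ is a function of $s^0,\ldots,s^{v-1}$. Let $\Gamma_q(j,\beta)$ be the change in $i$'s expected period-$\tau$ payoff, given the signals before $q$, when $j$ alone switches to $\beta$. For $v<\tau$, let $L^v$ and $\bar L^v$ be the functions of $s^v$ given by Lemma \ref{lem:interp} for $P=P_{\ba^v}$ and $Q=P_{(\beta^v,a^v_{-j})}$. Put $\Lambda^{q,v}=L^q\cdots L^{v-1}$, with $\Lambda^{q,q}=1$. Changing measure and telescoping,
\begin{align*}
\Gamma_q(j,\beta)&=\E_q\bigl[\Lambda^{q,\tau}u_i(\beta^\tau,a^\tau_{-j})-u_i(\ba^\tau)\bigr]\\
&=\E_q\bigl[\Lambda^{q,\tau}\Delta_{j,\beta^\tau}u_i(\ba^\tau)\bigr]+\sum_{v=q}^{\tau-1}\E_q\bigl[\Lambda^{q,v}(L^v-1)u_i(\ba^\tau)\bigr].
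\end{align*}
In the $v$th term, condition on the signals before $v$ and apply Lemma \ref{lem:interp} to $V_i^v(s)=\E_v[u_i(\ba^\tau)\mid s^v=s]$. The common component contributes $\bar L^v\Delta_{j,\beta^v}g_i^v(\ba^v)$, where
\[
g_i^v(\ba)=\int V_i^v(y,s^v_{-0})\,P_0(dy\mid\ba)
\]
defines a random outcome $g^v$. In the contribution of a player $l\ge1$, we may subtract $V_i^v(s^v)$ from the integrand, because $Q_l-P_l$ has total mass zero. Let $\beta[l,v,y]$ be the plan from period $v+1$ in which $l$ follows his equilibrium strategy with $s_l^v$ replaced by $y$. The signal $s_l^v$ affects the future only through $l$'s actions, so
\[
V_i^v(y,s^v_{-l})-V_i^v(s^v)=\Gamma_{v+1}(l,\beta[l,v,y]).
\]
Set $g^\tau=u$, $\bar L^\tau=1$ and $W^{q,v}(j,\beta)=\Lambda^{q,v}\bar L^v$. We have shown that
\begin{align}
\Gamma_q(j,\beta)={}&\sum_{v=q}^\tau\E_q\bigl[W^{q,v}(j,\beta)\,\Delta_{j,\beta^v}g_i^v(\ba^v)\bigr]\nonumber\\
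&+\sum_{v=q}^{\tau-1}\sum_{l=1}^n\E_q\Bigl[W^{q,v}(j,\beta)\int\Gamma_{v+1}(l,\beta[l,v,y])\,\Delta_{j,\beta^v}P_l(dy\mid\ba^v)\Bigr].\label{eq:rec}
\end{align}

\emph{Step 3: The expansion.} We have $I_i^\tau=\Gamma_0(i,\beta)$, where $\beta^0=b_i$ and $\beta^v=a_i^v$ for $v\ge1$. For this plan only the terms with $v=0$ in \eqref{eq:rec} are nonzero. Let $w_i$ be its weight $\bar L^0$. Now substitute \eqref{eq:rec} into itself repeatedly. The starting period increases each time, so the process ends, and it gives
\begin{align}
I_i^\tau={}&\E_0\bigl[w_i\,\Delta_{i,b_i}g_i^0(\ba^0)\bigr]\nonumber\\
&+\sum_{k=1}^\tau\ \sum_{0=q_0<\cdots<q_k\le\tau}\E_0\Bigl[w_i\bigl[M(\ba^{q_0},\phi^1)\cdots M(\ba^{q_{k-1}},\phi^k)N(\ba^{q_k},g^{q_k})\bigr]_{(i,b_i),i}\Bigr].\label{eq:exp}
\end{align}
The random reactions here are
\[
\phi^r_l(y,c)=W^{q_{r-1}+1,\,q_r}(l,\beta)\,\mathbf 1\{\beta^{q_r}=c\},\qquad\text{where }\beta=\beta[l,q_{r-1},y].
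\]
They depend neither on $i$ nor on the other players in the chain.

\emph{Step 4: The weights.} The first term of \eqref{eq:exp} is at most $e_0$ in absolute value, because $w_i\ge0$ and $\E_0w_i=1$. Fix $k$ and $q_1,\ldots,q_k$. For each realization of the signals, the average over $i$ of the corresponding integrand is at most $e_{k,p}\|w\|_p\prod_r\|\phi^r\|_p$ in absolute value.

Bound $|\phi^r_l|$ by replacing each factor $L^v$ or $\bar L^v$ with its maximum over the $|A|$ possible values of $\beta^v$. By Lemma \ref{lem:interp}, each such maximum has $L^p$ norm at most $\lambda_p$, conditionally on the earlier signals. Hence $\|\phi^r\|_p$ is bounded by a random variable of $L^p$ norm at most $\lambda_p^{q_r-q_{r-1}}$, with one factor fewer if $q_r=\tau$. Likewise $\|w\|_p$ has $L^p$ norm at most $\lambda_p$. There are at most $\tau$ factors in all, and $k+1\le p$. H\"older's inequality therefore bounds the expected product by $\lambda_p^\tau$. The same bounds justify the exchanges of integrals in Step 3. There are $\binom\tau k$ choices of $q_1,\ldots,q_k$, and \eqref{eq:goal} follows.
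\end{proof}

\subsection{Network Games}

We next turn to a class of games in which the echoes can be read off a matrix. A \emph{network} $\cJ$ is a finite set of real $n\times n$ matrices with zero diagonal. A game on $\cJ$ specifies matrices $J^1,\ldots,J^d\in\cJ$, possibly repeated, and features $x_j:A\to[-1,1]^d$. Player $i$'s \emph{local aggregate} $m_i(\ba)\in\R^d$ has coordinates
\[
m_i^\alpha(\ba)=\sum_jJ^\alpha_{ij}\,x_j^\alpha(a_j).
\]
Payoffs and signals are
\[
u_i(\ba)=F_i(a_i,m_i(\ba)),\qquad s_i=G_i(m_i(\ba))+\sigma Z_i,\qquad s_0=G_0(\ba)+\sigma Z_0,
\]
where the $Z_j$ are independent standard Gaussian vectors and $\sigma\in(0,1]$ is the noise level.

\begin{definition}
The game is \emph{$B$-regular} if the following are at most $B$: the numbers $|A|$ and $d$, the dimensions of the signals, the norms $\|J^\alpha\|$, and the absolute values of all first and second partial derivatives of the $C^2$ functions $F_i(b,\cdot)$ and $G_i$, for $i\ge1$. In addition, a unilateral deviation must move $G_0$ by at most $B/n$ in Euclidean norm.
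\end{definition}

Taking $G_i=(F_i(b,\cdot))_{b\in A}$ gives the noisy counterfactual payoffs of Pai, Roth and Ullman. The common component can be, for instance, a public noisy histogram of the actions.

\begin{definition}
The \emph{loop number} of length $k$ is
\[
\ell_k(\cJ)=\max\ \frac1n\bigl|\tr(D_1J_1\cdots D_kJ_k)\bigr|,
\]
where the maximum is over $J_1,\ldots,J_k\in\cJ$ and diagonal contractions $D_1,\ldots,D_k$.
\end{definition}

We have $\ell_1=0$. By multilinearity, the maximum is attained with all diagonal entries equal to $\pm1$.

\begin{theorem}\label{thm:network}
For every $B$ there is a constant $C$ with the following property. In every Nash equilibrium of every $B$-regular game on $\cJ$, for all $t\ge0$ and $T\ge1$,
\[
\eta^t\le\exp\Bigl(\frac{CT^2}{\sigma^2}\Bigr)\Bigl(\frac1{\sqrt n}+\max_{k\le T+1}\ell_k(\cJ)\Bigr)^{1/2}+\frac{\delta^{T+1}}{1-\delta}.
\]
\end{theorem}

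\begin{proof}
Constants $C$ depend only on $B$ and may change from line to line. Put $p=2T+2$ and $\zeta=n^{-1/2}+\max_{k\le T+1}\ell_k$. The columns of each $J^\alpha$ have length at most $B$, so a deviation moves the mean of the whole signal vector by at most $C$. For a Gaussian shift of length $\mu$, the likelihood ratio has $L^p$ norm $\exp((p-1)\mu^2/2\sigma^2)$. Thus $\lambda_p\le\exp(CT/\sigma^2)$. Also $e_0\le B/(\sigma n)$. By Theorem \ref{thm:echo}, it suffices to show that
\begin{equation}\label{eq:echoloop}
e_{k,p}\le(C/\sigma^2)^{k+1}\sqrt\zeta\qquad\text{for }k\le T.
\end{equation}

Let $\mathcal C$ be the convex hull of the matrices $D(J^\alpha)^\top D'$, where $D$ and $D'$ are diagonal contractions. Suppose $f_1,\ldots,f_n:\R^d\to\R$ have first and second partial derivatives bounded by $1$. We claim that for each $\ba$ and $b$, the matrix with $(i,j)$ entry $\Delta_{i,b}(f_j\circ m_j)(\ba)$ lies in $C\mathcal C$. By the fundamental theorem of calculus, this entry equals
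\[
\sum_\alpha\bigl(x_i^\alpha(b)-x_i^\alpha(a_i)\bigr)J^\alpha_{ji}\bigl(\partial_\alpha f_j(m_j(\ba))+R^\alpha_{ij}\bigr),\qquad|R^\alpha_{ij}|\le2\sum_{\alpha'}|J^{\alpha'}_{ji}|.
\]
The last factor is the inner product of $(1,R^\alpha_{i1},\ldots,R^\alpha_{in})$ with $(\partial_\alpha f_j(m_j(\ba)),\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. The first vector depends only on $i$, the second only on $j$, and both have length at most $C$. Grothendieck's inequality (see Pisier, 2012) states that a matrix of inner products of vectors of length at most one is twice a convex combination of matrices $\xi\chi^\top$, with $\xi,\chi\in\{\pm1\}^n$. This proves the claim.

Split $M(\ba,\phi)$ and $N(\ba,g)$ into $n\times n$ blocks by fixing the action indices. The function $m\mapsto\E\,\phi_j(G_j(m)+\sigma Z_j,c)$ has first and second partial derivatives at most $C|\phi_j|/\sigma^2$, as one sees by differentiating the Gaussian density. So each block of $M(\ba,\phi)$ has the form $X\operatorname{diag}(|\phi_j|)$ with $X\in C\sigma^{-2}\mathcal C$. A block $Y$ of $N(\ba,u)$ is an element of $C\mathcal C$ plus a diagonal contraction, which records the effect of a player's own action. For any other outcome, the entries of $Y$ are at most $B/(\sigma n)$ in absolute value, so $\|Y\|_F\le B/\sigma$.

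The expression in Definition \ref{def:echo} is therefore bounded by a sum of $|A|^{k+1}$ terms $|\Psi(1/2)|$, where
\[
\Psi(z)=\frac1n\tr\bigl(D\,W_0^{2z}X_1W_1^{2z}\cdots X_kW_k^{2z}\,Y\bigr).
\]
Here $D$ is a diagonal contraction, each $W_r$ is a nonnegative diagonal matrix whose diagonal has $\|\cdot\|_p\le1$, and $0^{2z}=0$. The function $\Psi$ is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$.

When $\operatorname{Re}z=0$, the real and imaginary parts of $W_r^{2z}$ are diagonal contractions. Expanding and transposing gives
\[
|\Psi(z)|\le(C/\sigma^2)^{k+1}\bigl(\ell_k+\ell_{k+1}+n^{-1/2}\bigr).
\]
When $\operatorname{Re}z=1$, the diagonal of $W_r^{2z}$ has $\|\cdot\|_{k+1}\le1$, because $2k+2\le p$. H\"older's inequality for Schatten norms then gives $|\Psi(z)|\le\|Y\|\prod_r\|X_r\|\le(C/\sigma^2)^{k+1}$. By Hadamard's three-lines theorem, $|\Psi(1/2)|$ is at most the geometric mean of the two bounds. This proves \eqref{eq:echoloop}.
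\end{proof}

The loop condition cannot be weakened. If some loop number does not vanish, players can be arranged to relay evidence around the loops and back to the deviator.

\begin{theorem}\label{thm:iff}
Fix $\delta\in(0,1)$ and $\sigma\in(0,1]$. Let $\cJ_n$ be networks on $n$ players whose matrices have uniformly bounded operator norm. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $k$, $\ell_k(\cJ_n)\to0$ as $n\to\infty$.
\item[(b)] For every $B$, the supremum of $\eta^t$ over all $B$-regular games on $\cJ_n$, all their Nash equilibria and all periods $t$ tends to $0$.
\end{enumerate}
If (a) fails, then for some $B$ and infinitely many $n$ there is a $B$-regular game on $\cJ_n$ with a sequential equilibrium in which $\eta^t$ is bounded away from zero, uniformly in $n$ and $t$.
\end{theorem}

That (a) implies (b) follows from Theorem \ref{thm:network} by letting first $n$ and then $T$ grow. The converse is proved in the appendix. It is a statement about the network: we are free to choose the game, and the players who relay the evidence are given constant payoffs. Since (a) mentions neither $\delta$ nor $\sigma$, statement (b) holds either for all values of these parameters or for none.

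\section{Examples of Games with and without Echoes}

\subsection{Weak Links and Long Cycles}

Suppose all matrices in $\cJ$ have norm at most $B$. By the Cauchy--Schwarz inequality,
\[
\ell_k\le B^{k-1}\max_{J\in\cJ}\|J\|_F/\sqrt n.
\]
So the loop numbers vanish when the columns have vanishing length, which is the case in which the Gaussian mechanism guarantees vanishing privacy parameters. Also, $\ell_k$ is at most $B^k$ times the fraction of players who lie on a directed cycle of length at most $k$. So the loop numbers vanish when short cycles are rare. In the next example, the columns are long and short cycles are everywhere.

\subsection{Dense Random Networks}

Call $\cJ=\{J^1,\ldots,J^d\}$ a \emph{random network of scale $K$} if the tuples $(J^\alpha_{ij},J^\alpha_{ji})_{\alpha\le d}$ are independent across pairs $i<j$, and
\[
|J^\alpha_{ij}|\le\frac K{\sqrt n},\qquad|\E J^\alpha_{ij}|\le\frac Kn.
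\]
Its \emph{reciprocity} is $\rho=n\max|\operatorname{Cov}(J^\alpha_{ij},J^{\alpha'}_{ji})|$, with the maximum over $i\ne j$ and $\alpha,\alpha'$. The network is drawn once and is common knowledge. Both the game and the strategies may depend on it.

\begin{theorem}\label{thm:random}
Let $\cJ$ be a random network of scale $K$ with $d$ matrices, and put $\zeta=\rho+n^{-1/2}$. There is $C=C(K,d)$ such that, with probability at least $1-Ce^{-n}$,
\[
\max_\alpha\|J^\alpha\|\le C\qquad\text{and}\qquad\ell_k(\cJ)\le C^k\zeta\quad\text{for all }k.
\]
On this event, if $\zeta<1$, every Nash equilibrium of every $B$-regular game on $\cJ$ satisfies
\[
\eta^t\le\zeta^{1/4}+\frac{\delta^{\,c\sigma\sqrt{\log(1/\zeta)}}}{1-\delta}\qquad\text{for all }t,
\]
where $c=c(K,d,B)>0$. In particular, if $\rho=0$, $\delta$ is fixed and $\sigma\sqrt{\log n}\to\infty$, then average regret tends to zero.
\end{theorem}

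The proof is in the appendix. The idea is that the diagonal matrices in $\ell_k$ offer only $kn$ binary choices, which is too few to align a network with about $n^2$ independent entries.

\subsection{Noisy Counterfactual Payoffs at the Critical Scale}

Our last example shows how much reciprocity can matter. Let each $J_{ij}$, $i\ne j$, be uniform on $\{\pm1/\sqrt n\}$. Let the pairs $(J_{ij},J_{ji})$ be independent, with correlation $\rho\in[0,1]$ within each pair. Player $i$ decides whether to work on a public good, $w_i\in\{0,1\}$, and also chooses a style $v_i\in\{\pm1\}$. His aggregates are
\[
m_i^1=\sum_jJ_{ij}(1-w_j),\qquad m_i^2=\sum_jJ_{ij}v_j,\qquad m_i^3=\frac1n\sum_{j\ne i}w_j.
\]
For a cost parameter $c\in(0,1)$, his payoff is
\[
u_i=\frac19\Bigl(5+m_i^3-c\,w_i(1+\tanh m_i^1)+(2+v_i)\tanh m_i^2\Bigr)\in[0,1].
\]
Thus shirking by others changes his cost of working, and their styles may please or annoy him. Working is strictly dominated. Each player sees only the payoffs that his four actions would have earned, each with independent $N(0,\sigma^2)$ noise.

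The difference between $j$'s signals for the actions $(0,+1)$ and $(1,+1)$ is his \emph{cost estimate}. It equals $\frac c9(1+\tanh m_j^1)$ plus $N(0,2\sigma^2)$ noise. If everyone else works, a shirker moves the vector of cost estimates by a distance that tends to $c/9$, whatever the value of $\rho$. So when $\sigma\to0$, the combined signals reveal whether he shirked with error probability tending to zero.

\begin{theorem}\label{thm:example}
Fix $0<c<\delta<1$. The following hold with probability tending to one over the network.
\begin{enumerate}
\item[(i)] If $\rho=0$, $\sigma\le1$ and $\sigma\sqrt{\log n}\to\infty$, then the expected fraction of players who work is $o(1)$, uniformly over periods and Nash equilibria.
\item[(ii)] For each fixed $\rho>0$ there is $\sigma_0>0$ such that, if $1/\log n\le\sigma\le\sigma_0$, there is a sequential equilibrium in which every player works in every period.
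\end{enumerate}
\end{theorem}

Both parts apply when $\sigma=(\log n)^{-1/4}$. Part (ii) with $\sigma=\sigma_0$ also shows that the sensitivity requirement of Pai, Roth and Ullman cannot be relaxed to $O(1/\sqrt n)$ without a further assumption.

\begin{proof}
(i) The game is regular on the random network consisting of $J$ and the averaging matrix, so $\sup_t\eta^t\to0$ by Theorem \ref{thm:random}. Since $\|J\|\le C$, at most a fraction $C^2/R^2$ of the players have $m_i^1<-R$, at any profile and for any $R>0$. Consider the deviation that keeps $v_i$ and sets $w_i=0$. It shows that the expected fraction who work is at most
\[
\frac{C^2}{R^2}+\frac{9\eta^t}{c(1-\tanh R)}.
\]
Let first $n$ and then $R$ grow.

(ii) Every player always works. In period $0$ he chooses his style uniformly. Later he chooses $-1$ if his last cost estimate exceeded $c/9$ or if he himself has just shirked, and $+1$ otherwise.

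Fix $i$, and let the others follow these strategies. Cost estimates do not depend on styles. So the others' styles in period $t+1$ depend only on $w_i^t$ and on their own period-$t$ noise, which is independent of everything that $i$ has seen by then. If $w_i^t=1$, these styles are independent and uniform. Then $\E\tanh m_i^2=0$, and both of $i$'s styles are optimal. The same is true in period $0$.

If $w_i^t=0$, the styles are independent with means $-\beta\sgn J_{ji}$. Writing $\Phi$ for the standard normal distribution function, we have for large $n$
\[
\beta=2\Phi\Bigl(\frac{c\tanh(n^{-1/2})}{9\sqrt2\,\sigma}\Bigr)-1\ge\frac c{40\,\sigma\sqrt n}.
\]
By Hoeffding's inequality and a union bound, $\sum_jJ_{ij}J_{ji}\ge\rho/2$ for all $i$ with probability tending to one. In period $t+1$, the aggregate $m_i^2$ then has variance at most $1$ and mean
\[
-\beta\sqrt n\sum_jJ_{ij}J_{ji}\le-\frac{c\rho}{80\,\sigma}.
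\]
By Chebyshev's inequality, $\pi_i=-\E\tanh m_i^2$ exceeds $c/\delta$ if $\sigma_0$ is small enough. Player $i$'s best style is now $-1$, as prescribed, and he loses $\pi_i/9$. His shirking has no effect on later periods. After any history, therefore, shirking gains $c/9$ and costs $\delta\pi_i/9>c/9$.
\end{proof}

\section{Conclusions and Open Questions}

When evidence is dispersed among many players, the detectability of a deviation does not settle whether it can be deterred. With bounded exposure and fixed discounting, the average player can have substantial intertemporal incentives only if the common signal responds to him or his deviations return to him along short chains of reactions. For smooth games with Gaussian noise on networks of bounded norm, the loop numbers say exactly when this is possible. In dense random networks, it requires reciprocity.

Several questions remain. Theorem \ref{thm:random} needs noise well above $1/\sqrt{\log n}$, because our expansion changes measure at each step. Does its conclusion survive when the noise is a small negative power of $n$? Similarly, how patient must players be before they can cooperate on a network without reciprocity? Given enough time they might use their actions to pass evidence to those who can act on it, and we do not know how long this takes. Finally, we have proved necessity only for network games, and we have not described the full set of equilibrium payoffs when reciprocity is positive.

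\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al-Najjar, N., and R. Smorodinsky (2001): ``Large Nonanonymous Repeated Games,'' \emph{Games and Economic Behavior}, 37.

Awaya, Y., and V. Krishna (2016): ``On Communication and Collusion,'' \emph{American Economic Review}, 106.

Awaya, Y., and V. Krishna (2019): ``Communication and Cooperation in Repeated Games,'' \emph{Theoretical Economics}, 14.

Bhaskar, V., and E. van Damme (2002): ``Moral Hazard and Private Monitoring,'' \emph{Journal of Economic Theory}, 102.

Cirant, M., J. Jackson, and D. F. Redaelli (2025): ``A Non-Asymptotic Approach to Monotone Stochastic Differential Games with Many Players,'' arXiv:2505.01526.

Crisanti, A., and H. Sompolinsky (1987): ``Dynamics of Spin Systems with Randomly Asymmetric Bonds: Langevin Dynamics and a Spherical Model,'' \emph{Physical Review A}, 36.

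Dwork, C., F. McSherry, K. Nissim, and A. Smith (2006): ``Calibrating Noise to Sensitivity in Private Data Analysis,'' \emph{Theory of Cryptography Conference}.

Elliott, M., and B. Golub (2019): ``A Network Approach to Public Goods,'' \emph{Journal of Political Economy}, 127.

Fudenberg, D., D. Levine, and E. Maskin (1994): ``The Folk Theorem with Imperfect Public Information,'' \emph{Econometrica}, 62.

Fudenberg, D., D. Levine, and W. Pesendorfer (1998): ``When Are Nonanonymous Players Negligible?'' \emph{Journal of Economic Theory}, 79.

Garnier-Brun, J., M. Benzaquen, and J.-P. Bouchaud (2024): ``Unlearnable Games and `Satisficing' Decisions: A Simple Model for a Complex World,'' arXiv:2312.12252.

Green, E. (1980): ``Noncooperative Price Taking in Large Dynamic Markets,'' \emph{Journal of Economic Theory}, 22.

Kandori, M. (1991): ``Cooperation in Finitely Repeated Games with Imperfect Private Information,'' mimeo.

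Lippert, S., and G. Spagnolo (2011): ``Networks of Relations and Word-of-Mouth Communication,'' \emph{Games and Economic Behavior}, 72.

Marsili, M., D. Challet, and R. Zecchina (2000): ``Exact Solution of a Modified El Farol's Bar Problem: Efficiency and the Role of Market Impact,'' \emph{Physica A}, 280.

Meckes, M., and S. Szarek (2012): ``Concentration for Noncommutative Polynomials in Random Matrices,'' \emph{Proceedings of the American Mathematical Society}, 140.

Mihm, M., R. Toth, and C. Lang (2009): ``What Goes Around Comes Around: A Theory of Indirect Reciprocity in Networks,'' CAE Working Paper 09-07, Cornell University.

Pai, M., A. Roth, and J. Ullman (2014): ``An Anti-Folk Theorem for Large Repeated Games with Imperfect Monitoring,'' arXiv:1402.2801.

Pisier, G. (2012): ``Grothendieck's Theorem, Past and Present,'' \emph{Bulletin of the American Mathematical Society}, 49.

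Sabourian, H. (1990): ``Anonymous Repeated Games with a Large Number of Players and Random Outcomes,'' \emph{Journal of Economic Theory}, 51.

Sugaya, T. (2022): ``Folk Theorem in Repeated Games with Private Monitoring,'' \emph{Review of Economic Studies}, 89.

Sugaya, T., and A. Wolitzky (2023): ``Monitoring versus Discounting in Repeated Games,'' \emph{Econometrica}, 91.

Sugaya, T., and A. Wolitzky (2026): ``Repeated Games with Many Players,'' \emph{Theoretical Economics}, forthcoming.

Talagrand, M. (1995): ``Concentration of Measure and Isoperimetric Inequalities in Product Spaces,'' \emph{Publications Math\'ematiques de l'IH\'ES}, 81.

Thouless, D., P. Anderson, and R. Palmer (1977): ``Solution of `Solvable Model of a Spin Glass','' \emph{Philosophical Magazine}, 35.

Vershynin, R. (2018): \emph{High-Dimensional Probability}, Cambridge University Press.

Wolitzky, A. (2013): ``Cooperation with Network Monitoring,'' \emph{Review of Economic Studies}, 80.

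\endgroup

\appendix
\section*{APPENDIX}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:iff}}]
Suppose (a) fails, and let $K\ge1$ bound the operator norms. Let $k+1\ge2$ be the least length whose loop number does not tend to zero. Along a subsequence there are $c>0$, matrices $J_0,\ldots,J_k\in\cJ_n$ and diagonal sign matrices $D_1,\ldots,D_k$ such that
\[
H=J_kD_kJ_{k-1}\cdots D_1J_0\qquad\text{satisfies}\qquad\sum_i|H_{ii}|\ge cn.
\]

\emph{Step 1: Separating targets from relays.} For a set $S$ of players, let $H^S$ be the same product with the entries of each $D_r$ set to zero on $S$. We claim that for some $c'>0$ and all large $n$ in the subsequence, some $S$ satisfies
\begin{equation}\label{eq:targets}
\sum_{i\in S}|H^S_{ii}|\ge c'n.
\end{equation}
Put each player in $S$ independently with probability $\pi=c/(2(k+1)K^{k+1})$. By telescoping, $H-H^S$ is a sum of $k$ matrices, each of rank at most $|S|$ and norm at most $K^{k+1}$. The trace norm of a matrix bounds the sum of the absolute values of its diagonal entries. Hence
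\[
\E\sum_{i\notin S}|H^S_{ii}|\ge cn-(k+1)K^{k+1}\E|S|=cn/2.
\]
Since $S\setminus\{i\}$ is independent of whether $i\in S$,
\[
\E\sum_{i\in S}\bigl|H^{S\setminus\{i\}}_{ii}\bigr|=\frac\pi{1-\pi}\,\E\sum_{i\notin S}|H^S_{ii}|\ge\pi cn/2.
\]
Let $H^S_r$ be the right-hand part of $H^S$ that runs from $J_{r-1}$ to $J_0$. Removing $i$ from $S$ changes one entry of each diagonal matrix, so telescoping again gives
\[
\bigl|H^{S\setminus\{i\}}_{ii}-H^S_{ii}\bigr|\le\sum_{r=1}^kK^{k-r+1}\bigl|(H^S_r)_{ii}\bigr|.
\]
By the minimality of $k$, $\sum_i|(H_r^S)_{ii}|\le n\ell_r=o(n)$. This proves \eqref{eq:targets}.

Fix such an $S$. Call its members \emph{targets} and the other players \emph{relays}. From now on $D_r$ denotes the matrix with zeros on $S$.

\emph{Step 2: The strategies.} The aggregates have coordinates $0,\ldots,k$, and coordinate $r$ uses the matrix $J_r$. Let $G_i(m)=m$, and let $G_0$ be constant. Take $A=\{-1,0,1\}^{k+1}$ and a small $\theta\in(0,1)$. A relay's feature vector is $\theta$ times his action. A target's feature vector is $(\theta,0,\ldots,0)$ for one action, called \emph{work}, and $(-\theta,0,\ldots,0)$ for every other action.

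Targets always work. Relays play the zero vector in period $0$. Later, relay $j$ plays $0$ in coordinate $0$. In coordinate $r\ge1$ he plays $(D_r)_{jj}$ times the sign of coordinate $r-1$ of his last signal. Let $\theta\xi^r\in\R^n$ list everybody's coordinate-$r$ features in period $t+r$. Then
\[
\xi^{r+1}=D_{r+1}\sgn(\theta J_r\xi^r+\sigma Z^r),
\]
where the standard Gaussian vectors $Z^r$ are independent of each other and of all signals before period $t$. A target's action in period $t$ affects the relays' play only through this chain.

\emph{Step 3: The return to working.} Constants $C$ may now depend on $k$, $K$ and $\sigma$, but not on $n$ or $\theta$. Let
\[
V^i_r(\xi)=\E\bigl[\sin(\theta(J_k\xi^k)_i)\mid\xi^r=\xi\bigr].
\]
Write $\partial_jV$ for half the difference between the values of $V$ at $\xi_j=1$ and at $\xi_j=-1$. Put $\psi(y)=\E\sgn(y+\sigma Z)$ for a standard normal $Z$. Let $\psi_r=\psi$ for $r<k$ and $\psi_k=\sin$. Let $X_r$ be the matrix whose $(j,l)$ entry is $\partial_j[\psi_r(\theta(J_r\xi)_l)]$, evaluated at $\xi=\xi^r$.

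Let $r<k$. If $\xi^r_j=\pm1$, apply Lemma \ref{lem:interp} to the laws of $\theta J_r\xi^r+\sigma Z^r$ before and after this sign is flipped, and call the weight $\bar L_{r,j}$. A function of a sign $\xi_l$ is affine in it, with slope given by $\partial_l$. So the lemma gives
\[
\partial_jV^i_r(\xi^r)=\sum_l(X_rD_{r+1})_{jl}\,\E\bigl[\bar L_{r,j}\,\partial_lV^i_{r+1}(\xi^{r+1})\mid\xi^r\bigr].
\]
Let $L_r$ be the diagonal matrix of these weights, with entry $1$ where $\xi_j^r=0$. It has conditional mean $I$ given $Z^0,\ldots,Z^{r-1}$, and its entries have $2k$th moments at most $C$. For $i\in S$, iteration gives
\begin{equation}\label{eq:relay}
\partial_iV_0^i(\xi^0)=\E\bigl[(L_0X_0D_1\,L_1X_1D_2\cdots L_{k-1}X_{k-1}D_k\,X_k)_{ii}\bigr].
\end{equation}

By Taylor's theorem,
\[
(X_r)_{jl}=\theta(J_r)_{lj}\,\psi_r'(\theta(J_r\xi^r)_l)+O\bigl(\theta^2(J_r)_{lj}^2\bigr).
\]
The remainder has absolute row and column sums at most $C\theta^2$, and hence norm at most $C\theta^2$. The vector $J_r\xi^r$ has length at most $K\sqrt n$. With $\bar X_r=\theta\psi_r'(0)J_r^\top$, it follows that
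\[
\|X_r\|\le C\theta\qquad\text{and}\qquad\|X_r-\bar X_r\|_F\le C\theta^2\sqrt n.
\]
Replace the $X_r$ in \eqref{eq:relay} by the $\bar X_r$, one at a time. Apply H\"older's inequality for Schatten norms, with exponent $2$ for the difference and $2k$ for each $L_r$. Each replacement changes the product by a matrix of expected trace norm at most $C\theta^{k+2}n$. Once all replacements are made, successive conditioning removes $L_{k-1},\ldots,L_0$. We obtain
\[
\sum_{i\in S}\bigl|\partial_iV_0^i(\xi^0)-\theta^{k+1}\psi'(0)^kH^S_{ii}\bigr|\le C\theta^{k+2}n.
\]
By \eqref{eq:targets}, we can fix $\theta$ and $\kappa\in(0,1)$, independent of $n$, such that $\sum_{i\in S}|\partial_iV_0^i(\xi^0)|\ge2\kappa n$. Each term is at most $1$, so at least $\kappa n$ targets have $|\partial_iV_0^i(\xi^0)|\ge\kappa$.

\emph{Step 4: The payoffs.} Give each of these targets the payoff
\[
u_i=\frac12+\frac14\sgn\bigl(\partial_iV_0^i(\xi^0)\bigr)\sin m_i^k-\frac{\delta^k\kappa}4\,\mathbf 1\{i\text{ works}\}\in[0,1],
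\]
and give every other player a constant payoff. The game is $B$-regular for some $B$ independent of $n$. After any history, working in period $t$ costs such a target $\delta^k\kappa/4$. It raises his expected payoff in period $t+k$ by at least $\kappa/2$, and has no other effect on his payoffs. The other players are indifferent throughout. So the strategies form a sequential equilibrium, and $\eta^t\ge\delta^k\kappa^2/4$ for all $t$.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:random}}]
Constants $C$ depend only on $K$ and $d$, and we may assume that $n$ is large. Put $W^\alpha=J^\alpha-\E J^\alpha$. Its entries are at most $2K/\sqrt n$ in absolute value.

An $n\times n$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to the two triangles of each $W^\alpha$. For some $K'=K'(K)\ge1$, the convex set $\mathcal G=\{W:\max_\alpha\|W^\alpha\|\le K'\}$ then has probability at least $1-4de^{-n}$.

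Since $\|\E J^\alpha\|_F\le K$, replacing each $J^\alpha$ by $W^\alpha$ changes a trace of length $k$ by at most $C^k\sqrt n$ on $\mathcal G$. So fix $k\ge2$, sign matrices $D_r$ and indices $\alpha_r$. Write $W_r=W^{\alpha_r}$, and consider
\[
f(W)=\tr(D_1W_1\cdots D_kW_k).
\]

\emph{Step 1: The typical size of $f$.} The $i$th diagonal entry of the product is a sum over closed walks from $i$. Group the walks by the last time $r<k$ at which they visit $i$. The matrices have zero diagonal, so $r\le k-2$. Up to sign, the group contributes
\[
(D_1W_1\cdots D_rW_r)_{ii}\;y^\top Yz.
\]
Here $y$ is row $i$ of $W_{r+1}$ and $z$ is column $i$ of $W_k$, both without their $i$th entry, and $Y$ is the product of the factors between them with row and column $i$ deleted from each. The pairs $(y_j,z_j)$ are centered, independent of each other and of $Y$, and satisfy $|\E y_jz_j|\le\rho/n$. Expanding the square gives
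\[
\E\bigl[(y^\top Yz)^2\mid Y\bigr]\le\rho^2\|Y\|^2+2\Bigl(\frac{2K}{\sqrt n}\Bigr)^4\|Y\|_F^2\le C\zeta^2\|Y\|^2.
\]
On $\mathcal G$, the first factor is at most $K'^{\,r}$ and $\|Y\|\le K'^{\,k-r-2}$. Therefore $\E[|f|\mathbf 1_{\mathcal G}]\le C^kn\zeta$. By Markov's inequality, $\mathcal A=\mathcal G\cap\{|f|\le4C^kn\zeta\}$ has probability at least $1/2$.

\emph{Step 2: Concentration.} We use Talagrand's (1995) convex distance inequality, in the spirit of Meckes and Szarek (2012). Our product space has one coordinate for each unordered pair $e$ of players. The inequality says that, outside an event of probability $\exp(-z^2/4)/\Pr(\mathcal A)$, each $W$ admits a finitely supported distribution $\nu$ on $\mathcal A$ with
\[
\sum_e\nu\{W':W'_e\ne W_e\}^2\le z^2.
\]
There are fewer than $n^2$ pairs, so the sum without squares is at most $nz$. For each $\alpha$, the bound on the entries gives
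\[
\|\E_\nu W'^\alpha-W^\alpha\|_F\le\frac{Cz}{\sqrt n},\qquad\E_\nu\|W'^\alpha-W^\alpha\|_F^2\le Cz.
\]
On $\mathcal G$, with respect to the Frobenius norm, the first derivative of $f$ is at most $C^k\sqrt n$ and the second is at most $C^k$. Suppose $W\in\mathcal G$. Apply Taylor's theorem along the segment from $W$ to $W'$, which stays in $\mathcal G$, and average over $\nu$. This gives $|f(W)-\E_\nu f(W')|\le C^kz$, and so
\[
|f(W)|\le C^k(n\zeta+z).
\]

\emph{Step 3: Conclusion.} For each $k$ there are at most $(2d)^{kn}$ choices of signs and indices. Take $z^2=4kn(2+\log2d)$. The exceptional events then have total probability at most $\sum_{k\ge2}2e^{-2kn}\le e^{-n}$. Outside them, on $\mathcal G$, we have $\ell_k\le C^k\zeta$ for every $k$.

Theorem \ref{thm:network} now gives
\[
\eta^t\le\exp(C'T^2/\sigma^2)\,\zeta^{1/2}+\frac{\delta^{T+1}}{1-\delta},\qquad C'=C'(K,d,B).
\]
This also holds for $T=0$, since $\eta^t\le\delta/(1-\delta)$ in any Nash equilibrium. Taking $c=1/(2\sqrt{C'})$ and $T=\lfloor c\sigma\sqrt{\log(1/\zeta)}\rfloor$ completes the proof.
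\end{proof}

\end{document}
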